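\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\bA{{\mathbf A}} \def\bD{{\mathbf D}} \def\bH{{\mathbf H}}
\def\bI{{\mathbf I}} \def\bM{{\mathbf M}} \def\bQ{{\mathbf Q}}
\def\bS{{\mathbf S}} \def\bT{{\mathbf T}} \def\bW{{\mathbf W}}
\def\hL{{\widehat{\mathbf L}}} \def\hA{{\widehat{\mathbf A}}}
\def\tD{{\widetilde{\mathbf D}}}
\def\bDelta{{\mathbf \Delta}} \def\bOmega{{\mathbf \Omega}}
\def\gG{{\mathcal G}} \def\gT{{\mathcal T}} \def\gH{{\mathcal H}}
\def\gS{{\mathcal S}} \def\gM{{\mathcal M}} \def\gW{{\mathcal W}}
\def\gE{{\mathcal E}} \def\gV{{\mathcal V}}
\def\E{{\mathbb E}} \def\hE{{\widehat{\mathbb E}}} \def\Pb{{\mathbb P}}
\def\tO{{\widetilde O}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Al}{\operatorname{Al}}

\newtheorem{theorem}{Theorem}
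\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{The highest frequencies of sparse graphs \\ and what high-frequency dominance learns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Framelet convolutions can drive node features to the highest frequency of a graph, and this is the usual explanation of their success under heterophily. In this work, we determine what the highest frequency of a sparse random graph is and when it contains the labels. We consider the normalized Laplacian with self-loops of any weight $\kappa>0$ on a degree-corrected block model with any constant average degree and any number of classes. We prove an analogue of Friedman's theorem: apart from explicitly described outliers, at most one per class, no eigenvalue exceeds $1+1/(1+\kappa)+o(1)$. In particular, with the standard self-loops the highest frequency of $G(n,d/n)$ tends to $3/2$ for every $d$. This yields a sharp threshold, with the exact limiting overlap, for all high-frequency-dominant networks. With two symmetric classes, average degree at least four and standard self-loops, the limiting features align with the labels below edge homophily $1/4$ and not above it. With four or more symmetric classes they never do. The proof rests on a conservation law that reduces eigenvalue counting to the removal of a single node.
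\end{abstract}

\section{Introduction}

Many graph neural networks (GNNs) propagate features with one particular matrix, obtained by adding a self-loop to every node and normalizing by the degrees \cite{kipf,wu}. The eigenvalues of the associated Laplacian $\hL$ are called the frequencies of the graph. Framelet convolutions \cite{zheng} split a signal into frequency bands and process each band with its own weights.

The energy viewpoint of Di Giovanni et al.\ \cite{digiovanni} classifies deep models by the frequency that survives. A model is low-frequency-dominant (LFD) if its normalized features approach the kernel of $\hL$, and high-frequency-dominant (HFD) if they approach the eigenspace of the largest eigenvalue $\rho_L$. Han, Shi, Shao and Gao \cite{han} show that framelet convolutions can be HFD, and offer this as the reason why they work on heterophilic graphs. The explanation needs a second step, namely that the top eigenspace of a heterophilic graph is related to its labels. For dense random graphs this follows from matrix concentration. Many benchmark graphs, however, have small average degree, and there concentration fails. Even the value of $\rho_L$, observed to be close to $1.5$ in \cite{wu}, has to our knowledge not been determined for the Erd\H{o}s--R\'enyi graph of general constant degree.

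In this paper, we settle this second step for sparse degree-corrected block models. Let $\kappa$ be the self-loop weight and $r=1+\kappa$. Let $\bar d$ be the branching factor of the graph, and let $\theta_1,\dots,\theta_q$ be the eigenvalues of its class compatibility matrix. Our main contributions are the following.
\begin{itemize}
\item We determine the whole top of the spectrum (Theorems \ref{thm_trace} and \ref{thm_spectrum}). Each $\theta_a$ with
\begin{equation}
-\theta_a\,\min\{r,\ \bar d/r\}>1 \label{eq_intro}
\end{equation}
creates exactly one eigenvalue of $\hL$ separated from $[0,1+1/r]$, and \emph{there are no others}. We give the limits of these eigenvalues and of the overlaps of their eigenvectors with the labels. For $G(n,d/n)$ and $\kappa=1$ we obtain $\rho_L\to3/2$ for every $d>0$.

\item We deduce that \eqref{eq_intro}, for the smallest $\theta_a$, is the threshold for the limit of any HFD model to align with the labels, whatever its architecture, activation and input (Theorem \ref{thm_hfd}). The transition is discontinuous unless $\bar d=r^2$. We also show that a framelet energy can select any one of the outliers, whereas the energy of \cite{digiovanni} can single out only the highest (Proposition \ref{prop_band}).

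\item We count the eigenvalues of the Bethe Hessian that are negative and bounded away from zero, for every parameter $|\zeta|>1$ (Corollary \ref{cor_bethe}). Up to eigenvalues of size $o(1)$, this proves the count predicted by Dall'Amico, Couillet and Tremblay \cite{dct19,dct21}. It includes the range $1<|\zeta|<\sqrt{\bar d}$ inside the non-backtracking bulk.
\end{itemize}

\paragraph{Organization.}
Section \ref{sect_related} discusses related works and Section \ref{sect_prelim} sets up the model. Section \ref{sect_conserve} proves the conservation law. Section \ref{sect_transfer} analyzes a transfer matrix that produces the threshold. Section \ref{sect_spectrum} combines the two to obtain the spectrum, and Section \ref{sect_hfd} draws the consequences for gradient flows.

\section{Related works}
\label{sect_related}

\paragraph{Spectra of sparse block models.}
At constant degree, the eigenvalues of the non-backtracking matrix outside the disc of radius $\sqrt{\bar d}$ are known \cite{blm,glm}. By the Ihara--Bass formula, they control the Bethe Hessian \cite{saade} at parameters $|\zeta|\ge\sqrt{\bar d}$ \cite{mrw,stephan}. The closest works to ours are those of Stephan and Zhu \cite{stephan}, who count its negative outliers at $\zeta=\pm\sqrt d$ for $d\ge2$, and of Dong and McKenzie \cite{dong}, who prove weak recovery from its eigenvectors for all $d>1$. The latter build eigenvectors from the labels and the Green's function of the limit tree, and the existence half of Theorem \ref{thm_spectrum} is in the same spirit.

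The standard graph convolution corresponds to $\zeta=-2$. This point lies inside the disc as soon as $\bar d>4$, where the non-backtracking results no longer exclude further eigenvalues. The behaviour there was predicted non-rigorously in \cite{dct19,dct21}. Rigorous results in this direction need degrees much larger than $\log n$ \cite{coste}, or give norm bounds up to constants under strong regularization \cite{llv}.

\paragraph{Absence of outliers.}
Friedman's theorem \cite{friedman} says that the nontrivial spectrum of a random regular graph stays close to that of the regular tree. Later proofs and extensions \cite{bc,huang,cgtv,drbm} treat models whose local limit is a deterministic tree. Here the limit is a random tree with unbounded degrees, and the matrix entries depend on the degrees.

We borrow several ideas. Counting outliers by expected traces of smooth functions goes back to \cite{ht}, and comparison with a locally modified graph is central in \cite{huang}. Passing from eigenvectors to non-backtracking messages through the universal cover is from \cite{anantharaman}. Linearized cavity equations originate in \cite{aat}, and the use of Lipschitz contraction to bound a spectral gap is classical \cite{chen}.

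\section{Preliminaries}
\label{sect_prelim}

\paragraph{Graphs and self-loops.}
Let $\gG$ be a simple graph with adjacency matrix $\bA$, degrees $d_v$ and degree matrix $\bD$. Fix $\kappa>0$ and put
\[
r=1+\kappa,\qquad \Lambda=1+1/r,\qquad w_v=d_v+\kappa,\qquad \tD=\bD+\kappa\bI .
\]
The propagation matrix is $\hA=\tD^{-1/2}(\bA+\kappa\bI)\tD^{-1/2}$, and $\hL=\bI-\hA$. The usual choice is $\kappa=1$. To treat the signless Laplacian at the same time, we fix a sign $\varsigma\in\{1,-1\}$ and set
\[
\hL_\varsigma=\tD^{-1/2}(\bD-\varsigma\bA)\tD^{-1/2},\qquad \bS=\hL_\varsigma-\bI,\qquad
\bM(t)=t\tD+\kappa\bI+\varsigma\bA=\tD^{1/2}(t-\bS)\tD^{1/2}.
\]
Thus $\hL_1=\hL$, $\|\bS\|\le1$, and an eigenvalue $t$ of $\bS$ is the frequency $1+t$.

\paragraph{Framelet energy and frequency dominance.}
For the one-scale Haar framelet, $\gW_0=\cos(\hL/8)$ and $\gW_1=\sin(\hL/8)$. The generalized energy of \cite{han} is
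\begin{equation}
\gE(\bH)=\frac12\sum_{j=0,1}\trace\Big((\gW_j\bH)^\top\gW_j\bH\bOmega_j-(\gW_j\bH)^\top\hA\gW_j\bH\bW_j\Big), \label{eq_energy}
\end{equation}
with symmetric weights $\bOmega_j,\bW_j$. Its gradient flow with unit step is $\bH(\ell+1)=\bH(\ell)-\nabla\gE(\bH(\ell))$.

\begin{definition}[\cite{digiovanni}]
A feature sequence $\bH(\ell)\in\mathbb R^{n\times c}$ is HFD if $\trace(\bH(\ell)^\top\hL\bH(\ell))/\|\bH(\ell)\|^2\to\rho_L$. Equivalently, every limit point $\bH_\infty$ of $\bH(\ell)/\|\bH(\ell)\|$ satisfies $\hL\bH_\infty=\rho_L\bH_\infty$.
\end{definition}

\begin{definition}
Let $\mathbf\Pi$ be the orthogonal projection onto signals that are constant on each class. The \emph{label alignment} of $\bH\ne0$ is $\Al(\bH)=\|\mathbf\Pi\bH\|^2/\|\bH\|^2$.
\end{definition}

\paragraph{Sparse block models.}
Each of $n$ nodes independently receives a label $\sigma_v\in\{1,\dots,q\}$ with law $\pi>0$. It also receives an independent weight $\vartheta_v$, whose law has mean one and compact support in $(0,\infty)$. We call $(\sigma_v,\vartheta_v)$ the type of $v$. Given the types, edges appear independently with probabilities
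\[
d\,\vartheta_u\vartheta_vK_{\sigma_u\sigma_v}/n .
\]
Here $d>0$, and $K$ is symmetric and nonnegative with $\sum_bK_{ab}\pi_b=1$, so that degrees do not reveal labels. The compatibility matrix $(K_{ab}\pi_b)$ has eigenvalues $\theta_a\in[-1,1]$, with eigenfunctions $f_a$ orthonormal in $L^2(\pi)$. We also write $f_a$ for the signal $v\mapsto f_a(\sigma_v)$. Set
\[
\bar d=d\,\E\vartheta^2,\qquad \eta_a=-\varsigma\theta_a,\qquad\text{numbered so that }\eta_1\ge\dots\ge\eta_q .
\]
All parameters stay fixed as $n\to\infty$, and ``whp'' means with probability tending to one. The case $q=1$, $\vartheta\equiv1$ is $G(n,d/n)$.

\paragraph{The limit tree.}
The graph converges locally in probability to a typed rooted tree $(\gT,o)$ with law $\Pb$ \cite[Chapter 3]{hofstad}. Given the root type $(\sigma,\vartheta)$, the subtrees $\gT_i$ of the root form a Poisson process with intensity $d\vartheta\vartheta_*K_{\sigma\sigma_*}\Pb(\mathrm d\gT_*)$, where $(\sigma_*,\vartheta_*)$ is the root type of $\gT_*$. The shape and the weights of $\gT$ are independent of $\sigma$. We write $\hE[X]=\E[\vartheta X]$.

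We use the mass transport principle \cite{aldous} and the Mecke formula \cite{last}:
\[
\E\sum_iF(\gT\setminus\gT_i,\gT_i)=\E\big[d\vartheta\vartheta_*K_{\sigma\sigma_*}F(\gT,\gT_*)\big],
\]
where $\gT_*$ is an independent copy of $\gT$. The same formula holds for ordered pairs of subtrees, with two copies.

On $\gH=L^2(\Pb)$ define $(\gS\psi)(\gT,o)=\sum_v\bS_{ov}\psi(\gT,v)$. By mass transport and the Schur test, $\gS$ is a self-adjoint contraction. A function is \emph{local} if it is bounded and depends only on a typed ball of fixed radius. Local functions are dense in $\gH$, and they define signals on $\gG$. For local $a,b$ and continuous $F$,
\begin{equation}
\tfrac1n\langle a,F(\bS)b\rangle\longrightarrow\langle a,F(\gS)b\rangle\quad\text{in probability.} \label{eq_lln}
\end{equation}
For polynomials this is local convergence together with $|(\bS^kb)_v|\le\|b\|_\infty\sqrt{w_v/\kappa}$. The general case follows by uniform approximation.

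\section{Green's functions and a conservation law}
\label{sect_conserve}

We start with the reason for the value $\Lambda$. The constant $3/2$ is the highest frequency that trees can support when $\kappa=1$.

\begin{lemma}
\label{lemma_tree}
If a finite set of nodes induces at most one cycle, then the compression of $\hL_\varsigma$ to it has norm at most $\Lambda$. On a tree, $\langle\phi,\bM(1/r)\phi\rangle\ge(r-1/r)\phi_o^2$ for every node $o$ and every finitely supported $\phi$.
\end{lemma}
\begin{proof}
Orient the induced edges so that all in-degrees are at most one. On a tree, orient them away from $o$. For an edge from $u$ to $v$, use $2|\phi_u\phi_v|\le\phi_u^2/r+r\phi_v^2$. The total coefficient of $\phi_v^2$ is at most $d_v/r+r-1/r=\bM(1/r)_{vv}$, and at the root of a tree it is at most $d_o/r$.
\end{proof}

For a rooted tree and $t>1/r$ we may therefore define
\[
\gamma=(\bM(t)^{-1})_{oo},\qquad g=\frac1{1/\gamma+t},\qquad B=\frac1g+t,\qquad \alpha=\frac{g}{\gamma\sqrt{w_o}},\qquad N=-\dot g\ge0,
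\]
where a dot denotes $\partial_t$. Thus $g$ is the Green's function after the degree of the root is raised by one. Lemma \ref{lemma_tree} and the Schur complement formula give
\begin{equation}
0<\gamma\le\frac1{r-1/r},\qquad 0<g\le\frac1r,\qquad B\ge r+\frac1r>2,\qquad \frac1\gamma=tw_o+\kappa-\sum_ig(\gT_i). \label{eq_green}
\end{equation}
We define $\gamma,g,B$ at $t=1/r$ as monotone limits, and \eqref{eq_green} persists. The series $w_o\gamma=\sum_k(1+t)^{-k-1}(\hL_\varsigma^k)_{oo}$ has coefficients bounded by $\Lambda^k$, which gives the following property.
\begin{quote}
\emph{Locality.} On a compact subinterval of $(1/r,\infty)$, the functions $w_o\gamma,\gamma,g,\alpha$ and each of their derivatives are bounded uniformly over all trees. They change by $O(e^{-c\ell})$ if the tree is altered beyond depth $\ell$.
\end{quote}

On a general graph, let $\gamma_o$ be the value of $\gamma$ for the universal cover rooted at $o$. For an edge $\{v,p\}$, let $g_{v\to p}$ and $N_{v\to p}$ be the values for the branch of the cover that starts at $v$ and leads away from $p$. The \emph{messages} of a signal $\phi$ are
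\[
y_{v\to p}=\phi_v+\varsigma g_{v\to p}\phi_p .
\]
If $\bM(t)\phi=F$, then substituting $\phi_i=y_{i\to v}-\varsigma g_{i\to v}\phi_v$ in the equation at $v$ gives
\begin{equation}
y_{v\to p}=g_{v\to p}\Big(F_v-\varsigma\sum_{i\sim v,\,i\ne p}y_{i\to v}\Big),\qquad
\phi_v=\gamma_v\Big(F_v-\varsigma\sum_{i\sim v}y_{i\to v}\Big). \label{eq_messages}
\end{equation}

The next identity expresses the norm of an eigenvector through products of messages arriving from \emph{different} neighbours. In a random graph these neighbours are independent, which is what makes it useful.

\begin{proposition}[Conservation law]
\label{prop_conserve}
Let $t>1/r$ and $\bM(t)\phi=0$ on a locally finite graph. At a node $o$, write $y_i=y_{i\to o}$, $N_i=N_{i\to o}$ and
\[
c_{o,ij}=\gamma_o^2\Big(w_o+\sum_{l\sim o,\ l\ne i,j}N_l\Big),\qquad
J_{i\to o}=\frac{N_{o\to i}\,y_{i\to o}^2-N_{i\to o}\,y_{o\to i}^2}{(1-g_{i\to o}g_{o\to i})^2}=-J_{o\to i}.
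\]
Then, with sums over neighbours and over ordered pairs of neighbours of $o$,
\[
w_o\phi_o^2=\sum_{i\ne j}c_{o,ij}\,y_iy_j+\sum_iJ_{i\to o}.
\]
In particular, if the graph is finite and $\psi=\tD^{1/2}\phi$ is a unit eigenvector of $\bS$, then
\begin{equation}
1=\sum_o\sum_{i\ne j}c_{o,ij}\,y_{i\to o}\,y_{j\to o}. \label{eq_one}
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq_green} and its derivative, $1-g_{i\to o}g_{o\to i}=g_{o\to i}/\gamma_o$ and $N_{o\to i}=g_{o\to i}^2(w_o+\sum_{l\ne i}N_l)$. With \eqref{eq_messages} this gives
\[
J_{i\to o}=\gamma_o^2\Big[\Big(w_o+\sum_{l\ne i}N_l\Big)y_i^2-N_i\Big(\sum_{l\ne i}y_l\Big)^2\Big].
\]
On summing over $i$, the terms $N_ly_i^2$ cancel. What remains is $w_o\gamma_o^2(\sum_iy_i)^2-\sum_{i\ne j}c_{o,ij}y_iy_j$, and $\gamma_o^2(\sum_iy_i)^2=\phi_o^2$. Antisymmetry of $J$ gives \eqref{eq_one}.
\end{proof}

Note that $0\le c_{o,ij}\le-\dot\gamma_o$. If $B$ is computed on the tree from which the branches $i$ and $j$ are removed, then
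\begin{equation}
c_{o,ij}=\frac{\dot B}{(B-g_i-g_j)^2}=\sum_{k,l\ge0}(k+l+1)\binom{k+l}{k}\frac{\dot B}{B^{k+l+2}}\,g_i^kg_j^l, \label{eq_c}
\end{equation}
where $g_i=g_{i\to o}$. The series converges geometrically by \eqref{eq_green}.

\section{The transfer matrix and the threshold}
\label{sect_transfer}

For $t\ge1/r$, define a symmetric matrix and a vector indexed by $k,l\ge0$:
\[
\bT_{kl}(t)=d\binom{k+l}{k}\E\big[\vartheta^2B^{-k-l-1}\big],\qquad p_k(t)=\hE\big[\sqrt{w_o+1}\,g^{k+1}\big].
\]
The entries of $\bT$ are positive and $O((2/(r+1/r))^{k+l})$. Hence $\bT(t)$ is a compact operator on $\ell^2$, continuous in $t$. Its top eigenvalue $\mu(t)$ is simple and has a positive unit eigenvector $\mathbf v(t)$. Let $\mu_2(t)$ be its second eigenvalue.

Attaching a subtree $\gT_*$ to the root turns $g$ into $(B-g_*)^{-1}$. So for any eigenpair $(\theta,f)$ of the compatibility matrix and any $y\in\gH$, the Mecke formula gives
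\begin{equation}
\hE\Big[f(\sigma)g^{k+1}\sum_iy(\gT_i)\Big]=\theta\,(\bT Y)_k,\qquad\text{where } Y_l=\hE[f(\sigma)g^ly]. \label{eq_transfer}
\end{equation}

The law of $B$ is not explicit. Nevertheless, the top eigenvalue can be computed at $t=1/r$, and all other eigenvalues are below one.

\begin{proposition}
\label{prop_transfer}
The matrix $\bT(t)$ is positive semidefinite. On $(1/r,\infty)$ we have $\dot\mu<0$ and $\mu(t)\le1/t$. Moreover,
\[
\mu(1/r)=\min\{r,\bar d/r\},\qquad \mu_2(t)\le1/r\quad\text{for all }t\ge1/r .
\]
\end{proposition}
\begin{proof}
With $a_k(s)=s^k/k!$ and $\omega(s)=d\,\E[\vartheta^2e^{-sB}]$, we have
\begin{equation}
\bT_{kl}=\int_0^\infty a_k(s)a_l(s)\,\omega(s)\,\mathrm ds. \label{eq_gram}
\end{equation}
So $\bT$ is positive semidefinite. Since $\dot B=w_o+2+\sum_iN(\gT_i)>0$, it decreases with $t$, both entrywise and in the semidefinite order. For $t>1/r$ it is continuously differentiable by locality, and $\dot\mu=\langle\mathbf v,\dot\bT\mathbf v\rangle<0$.

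\paragraph{The top eigenvalue.}
Put $h=t-g\ge0$, $\Sigma=\sum_ih(\gT_i)$ and $b=tr+\kappa$. By \eqref{eq_green},
\[
1/g=b+\Sigma,\qquad h=(tb-1)g+t\,g\Sigma .
\]
Here $tb\ge1$, with equality at $t=1/r$, where $b=r$. Let $Y_k=\hE[g^kh]$. By \eqref{eq_transfer} with $f\equiv1$, we get $\bT Y\le Y/t$ entrywise, with equality at $t=1/r$. For $t>1/r$ the vector $Y$ is positive, and pairing with $\mathbf v$ gives $\mu(t)\le1/t$. By continuity, $\mu(1/r)\le r$.

For the rest of the proof let $t=1/r$. The vector $(t^k)$ is mapped to $d\,\E[\vartheta^2(B-t)^{-k-1}]\le\bar d\,t^{k+1}$, so $\mu\le\bar d/r$. If $h=0$ almost surely, this is an equality and $\mu=\bar d/r$. Otherwise $Y$ is a positive eigenvector and $\mu=r$. In both cases $\mu=\min\{r,\bar d/r\}$.

\paragraph{A test vector.}
We construct a positive top eigenvector $Y$ and a vector $Z\in\ell^2$ such that, with entrywise quotients,
\begin{equation}
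F=Z/Y\text{ is strictly increasing},\qquad F_0=0,\qquad tF-(\bT Z)/Y\text{ is nondecreasing}. \label{eq_test}
\end{equation}
If $h=0$ almost surely, take $Y_k=t^k$ and $Z_k=kt^{k-1}$. Then $(\bT Z)_k=\bar d\,t^2Z_{k+1}$, and the last sequence in \eqref{eq_test} is $k-\bar d\,t^2(k+1)$. It is nondecreasing because $\bar d/r=\mu\le r$.

Otherwise keep $Y_k=\hE[g^kh]$ and take $Z_k=t^k-\hE g^k$, so that $Z_{k+1}=tZ_k+Y_k$. The sequence $r^kZ_k$ increases strictly and $r^kY_k$ is nonincreasing, so $F$ increases strictly. Let $u(s)=d\vartheta(1-\hE e^{-sh})$, so that $\E[e^{-s\Sigma}\mid\vartheta]=e^{-u(s)}$. We have
\[
\sum_la_l(s)Z_l=e^{ts}(1-\hE e^{-sh}),\qquad g^{k+1}=\int_0^\infty a_k(s)e^{-(r+\Sigma)s}\,\mathrm ds .
\]
Together with \eqref{eq_gram}, these give
\[
R_k:=Z_{k+1}-(\bT Z)_k=\int_0^\infty a_k(s)e^{-rs}\,\hE\big[1-e^{-u(s)}-u(s)e^{-u(s)}\big]\,\mathrm ds>0 .
\]
The bracket increases with $s$, and the Gamma densities $r^{k+1}a_k(s)e^{-rs}$ increase stochastically with $k$. Hence $r^kR_k$ is nondecreasing, and so is $R/Y$. Since $tF-(\bT Z)/Y=R/Y-1$, we obtain \eqref{eq_test}.

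\paragraph{The second eigenvalue.}
Consider the Markov operator $\mathsf Px=\bT(Yx)/(\mu Y)$. By \eqref{eq_gram} it is the composition of two kernels. The first goes from $k$ to $s$, with density proportional to $a_k(s)\omega(s)\sum_la_l(s)Y_l$. The second goes from $s$ to $l$, with weights proportional to $a_l(s)Y_l$. Both have monotone likelihood ratios, so $\mathsf P$ preserves nondecreasing sequences.

Write $\nabla$ for the forward difference. If $|\nabla x|\le C\nabla F$, then $CF\pm x$ are nondecreasing, and \eqref{eq_test} gives
\[
|\nabla\mathsf Px|\le C\,\nabla\mathsf PF\le C(t/\mu)\nabla F .
\]
So for finitely supported $x$, the sequence $\mathsf P^jx$ differs from a constant by at most $C(t/\mu)^jF$. Let $V\perp Y$ be an eigenvector with eigenvalue $\mu_2$, and choose such an $x$ with $\langle V,Yx\rangle\ne0$. Then
\[
(\mu_2/\mu)^j|\langle V,Yx\rangle|=|\langle V,Y\mathsf P^jx\rangle|\le C(t/\mu)^j\|V\|\|Z\|\quad\text{for all }j .
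\]
Hence $\mu_2(1/r)\le1/r$. Monotonicity of $\bT$ extends the bound to larger arguments.
\end{proof}

The overlap of an outlier eigenvector with the labels will turn out to be
\[
m(t)=\frac{d\,\langle p(t),\mathbf v(t)\rangle^2}{|\dot\mu(t)|}>0 .
\]

\begin{proposition}
\label{prop_jump}
If $\bar d\ne r^2$, then $\inf_{1/r<t\le1}m(t)>0$.
\end{proposition}
\begin{proof}
The numerator is continuous and positive on $[1/r,1]$, and $|\dot\mu|\le C\,\E\dot B\le C'(1+\hE N)$. It remains to bound $\hE N$. Let $x_k=\sqrt{k+1}\,\hE[g^kN]$, which is in $\ell^2$ for $t>1/r$. The identity $N=g^2(w_o+1+\sum_iN(\gT_i))$ and the Mecke formula give
\[
x_k=\sqrt{k+1}\,\hE[(w_o+1)g^{k+2}]+(\mathbf Ux)_k,\qquad \mathbf U_{kl}=\sqrt{\tfrac{l+1}{k+1}}\;\bT_{k,l+1}.
\]
The matrix $\mathbf U$ is symmetric and compact, and its entries are positive and decrease with $t$. At $t=1/r$, both cases of the previous proof give $(\bT Z)_k<Z_{k+1}$ when $\bar d\ne r^2$. So $\mathbf U(1/r)$ strictly decreases each entry of the positive vector $(Z_{k+1}/\sqrt{k+1})_k$. Pairing with its top eigenvector gives $\|\mathbf U(1/r)\|<1$. Hence $\|x\|$ is bounded uniformly in $t$.
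\end{proof}

\section{The high-frequency spectrum}
\label{sect_spectrum}

\subsection{Eigenfunctions on the limit tree}

An element $\psi\in\gH$ defines the signal $\phi_v=\psi(\gT,v)/\sqrt{w_v}$ on $\gT$, and hence messages. A priori, $y_{v\to p}$ depends on the whole tree. We show that it depends only on the typed branch $\gT_{v\to p}$ on the side of $v$.

\begin{lemma}
\label{lemma_limit}
Let $t>1/r$.
\begin{enumerate}[(i)]
\item Suppose that $\gS\psi=t\psi$, or that $t\notin\operatorname{spec}\gS$ and $\psi=(t-\gS)^{-1}f_a$. Then there is $y\in\gH$ with $y_{v\to p}=y(\gT_{v\to p})$ on all edges, almost surely.
\item If $\gS\psi=t\psi$, then $y=\alpha\psi$, and the vectors $Y^a_k=\hE[f_a(\sigma)g^k\alpha\psi]$ satisfy
\begin{equation}
Y^a=\eta_a\bT(t)Y^a,\qquad \|\psi\|^2=-d\sum_a\theta_a^2\langle Y^a,\dot\bT(t)Y^a\rangle. \label{eq_norm}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
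(i) Let $s$ be a local function of radius $R$. Let $y^z_{v\to p}$ be the message of $(z-\gS)^{-1}s$, formed with $g_{v\to p}(z)$. Note that $w_vg_{v\to p}(z)$ is a diagonal resolvent entry of the compression $\bS_{\rm br}$ of $\bS$ to the branch. Hence $z\mapsto y^z$ is analytic on the connected set $\mathbb C\setminus([-1,1/r]\cup\operatorname{spec}\gS)$, with values in $L^2$ of the edge-rooted measure $\E\sum_{v\sim o}$.

Restrict the equation $\bM(z)\phi=\tD^{1/2}s$ to the branch and solve it in formal powers of $1/z$. This identifies the Laurent series at infinity as
\[
y^z_{v\to p}=w_v^{-1/2}\sum_{k\ge0}z^{-k-1}(\bS_{\rm br}^ks)_v .
\]
Every coefficient is a function of the branch and of the values of $s$ on it. Such functions form a closed subspace, so by the identity theorem $y^z$ lies in it for all $z$. Taking $s=f_a$ settles the second case.

Next let $\psi$ be the projection of $s$ onto $\ker(t-\gS)$, that is, $\psi=\lim_{\epsilon\downarrow0}\mathrm i\epsilon(t+\mathrm i\epsilon-\gS)^{-1}s$. Its messages lie in the same subspace. Iterating \eqref{eq_messages} with $F=0$ expresses $y_{v\to p}$ through messages leaving nodes at depth $R+1$ below $v$. These are determined by $\gT_{v\to p}$. Such projections are dense in the eigenspace, which proves (i).

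(ii) By \eqref{eq_messages}, almost surely $y=-\varsigma g\sum_iy(\gT_i)$ and $\phi_o=-\varsigma\gamma\sum_iy(\gT_i)$. Hence $y=\alpha\psi$, and \eqref{eq_transfer} gives the first equation. For the second, take expectations in Proposition \ref{prop_conserve}. The flux is integrable, since $|J_{i\to o}|\le C(\phi_i^2+\phi_o^2)$, so it has mean zero by mass transport. To the remaining sum apply the Mecke formula for pairs and \eqref{eq_c}. The result follows from $\sum_b\pi_bK_{bb'}K_{bb''}=\sum_a\theta_a^2f_a(b')f_a(b'')$.
\end{proof}

\subsection{No spurious high frequencies}

Local convergence cannot exclude $o(n)$ additional eigenvalues. One such eigenvalue would be enough to change the limit of an HFD model. The following theorem rules them out.

\begin{theorem}
\label{thm_trace}
For every nonnegative $\varphi\in C_c^\infty(1/r,\infty)$, the operator $\varphi(\gS)$ is trace class and
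\[
\lim_{n\to\infty}\E\trace\varphi(\bS)=\trace\varphi(\gS).
\]
\end{theorem}
\begin{proof}
Fix $t_0\in(1/r,1)$ and put $t_-=(t_0+1/r)/2$ and $J=[t_0,2]$. Let $t_0\le x<1$ and suppose $\varphi$ is supported in $(x,2)$. This loses nothing, since all spectra lie in $[-1,1]$. Constants may depend on $x$ and $\varphi$, and $\tO$ also hides powers of $\log n$. \emph{The exponents $\beta_0,\beta>0$ below depend only on $t_0$ and the model.}

Fix a node $o$, with neighbour set $I$. Let $\gG'$ be $\gG$ with the edges at $o$ deleted. Primes refer to $\gG'$, and $\gamma_i',g_i',\alpha_i'$ are computed on its universal cover rooted at $i$. Let $\bQ,\bQ'$ be the spectral projections of $\bS,\bS'$ for $(x,\infty)$, and let $\mathsf N(x)=\trace\bQ$. Since $\bM(x)-\bM'(x)$ has rank at most $|I|+1$, Sylvester's law of inertia gives $\E\trace\bQ'\le\E\mathsf N(x)+C$.

Below, $\psi$ and $\psi'$ run over orthonormal eigenbases of $\bS$ and $\bS'$, and functions of $t$ are evaluated at the corresponding eigenvalue. Put
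\[
\Xi=\sum_\psi\varphi\sum_{i\ne j\in I}c_{o,ij}\,y_{i\to o}y_{j\to o},\qquad
\Xi'=\sum_{i\ne j\in I}\big(F^{ij}(\bS')\big)_{ij},\qquad F^{ij}=\varphi\,c'_{ij}\,\alpha_i'\alpha_j' .
\]
Here $c_{ij}'$ is given by \eqref{eq_c} with $g_i',g_j'$ and with
\begin{equation}
B=t(2+\kappa)+\kappa+\sum_{l\in I\setminus\{i,j\}}(t-g_l'). \label{eq_Bn}
\end{equation}
Each summand in \eqref{eq_Bn} is at least $t_0-1/r$ and has bounded derivatives. So $c_{ij}'$ and its derivatives are uniformly bounded on $J$. By \eqref{eq_one} and exchangeability,
\[
\E\trace\varphi(\bS)=n\,\E\,\Xi .
\]
We replace $\Xi$ by $\Xi'$ with an error that is small relative to $\mathsf N(x)/n$, and then average over $I$.

\paragraph{Step 1: neighbourhoods with cycles.}
Some degree exceeds $\log n$ only with superpolynomially small probability, and $\Xi,\Xi'=O(n^3)$ always. So we may discard that event.

Suppose the ball of radius $\ell$ at $o$ induces at least $j\in\{1,2\}$ independent cycles. Then it contains a connected subgraph through $o$ with $e\le4\ell+2$ edges and $e-j$ further nodes, formed by $j$ edges and $2j$ paths of a breadth-first tree. There are polynomially many shapes in $\ell$, so this has probability at most $C_0^\ell n^{-j}$ for a constant $C_0\ge2$.

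Choose $\delta_0>0$ so that the ball of radius $\delta_0\log n$ has two cycles with probability at most $n^{-3/2}$. This event contributes $\tO(n^{-3/2})$ to $\E\Xi$ and $\E\Xi'$, and we discard it too. Lemma \ref{lemma_tree} now gives $\|\hL_\varsigma^k\delta_v\|\le\Lambda^k$ for $k\le\delta_0\log n-2$ and $\operatorname{dist}(o,v)\le2$, and likewise in $\gG'$. Since $1+t_->\Lambda$, for some $\beta_0>0$ and large $n$,
\begin{equation}
\big(\mathbf 1_{(t_-,\infty)}(\bS)\big)_{vv},\ \big(\mathbf 1_{(t_-,\infty)}(\bS')\big)_{vv}\le n^{-\beta_0}\qquad\text{whenever }\operatorname{dist}(o,v)\le2. \label{eq_deloc}
\end{equation}

Write $|\psi|_o^2=\sum_{v\in I\cup\{o\}}\psi_v^2$. Since $|y_{i\to o}|\le C|\psi|_o$, the bound \eqref{eq_deloc} gives $\Xi,\Xi'=\tO(n^{-\beta_0})$. Take $\ell=\lfloor\delta\log n\rfloor$, with $0<\delta<\delta_0$ so small that $C_0^\ell\le n^{\beta_0/2}$. The event that the ball of radius $\ell$ has a cycle then contributes $\tO(n^{-1-\beta_0/2})$. In Steps 2 and 3 this ball is a tree.

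\paragraph{Step 2: messages in terms of $\gG'$.}
Let $\psi=\tD^{1/2}\phi$ have eigenvalue $t\in\operatorname{supp}\varphi$. Put $\tilde\psi_v=\sqrt{w_v'}\,\phi_v$ for $v\ne o$, and $\tilde\psi_o=0$. The eigenvalue equation gives
\[
(t-\bS')\tilde\psi=-\sum_{l\in I}\frac{t\phi_l+\varsigma\phi_o}{\sqrt{w_l'}}\,\delta_l .
\]
Let $\rho(s)=\mathbf 1_{s\le x}/(t-s)$, so that $\rho(\bS')(t-\bS')=\bI-\bQ'$. We claim that, for a sufficiently small $\beta>0$,
\begin{equation}
\rho(\bS')_{il}=\delta_{il}\,w_i'\gamma_i'+O(n^{-\beta})\qquad(i,l\in I). \label{eq_rho}
\end{equation}
To see this, let $P(s)=\sum_{k<\ell-1}(1+s)^k(1+t)^{-k-1}$. On $[-1,t_-]$ it is within $O(e^{-c\ell})$ of $\rho$, where $c>0$ depends only on $t_0$ and $r$. On $[-1,1]$ it is at most $2^\ell$. By \eqref{eq_deloc} and Cauchy--Schwarz,
\[
(\rho-P)(\bS')_{il}=O(e^{-c\ell}+2^\ell n^{-\beta_0}).
\]
Since the ball is a tree, $P(\bS')_{il}=0$ for $i\ne l$. The entry $P(\bS')_{ii}$ equals its value on the universal cover, which is $w_i'\gamma_i'+O(e^{-c\ell})$. This proves \eqref{eq_rho}.

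It follows that
\[
(\bQ'\tilde\psi)_i=\sqrt{w_i'}\,\big[(1+t\gamma_i')\phi_i+\varsigma\gamma_i'\phi_o\big]+\tO(n^{-\beta}|\psi|_o).
\]
The vector $\tilde\psi-\psi$ is supported on $I\cup\{o\}$, so by \eqref{eq_deloc} we may replace $\tilde\psi$ by $\psi$ on the left. By locality, $g_{i\to o}-g_i'$ and $c_{o,ij}-c_{ij}'$ are $\tO(n^{-\beta})$. Multiplying by $\alpha_i'$ gives
\[
y_{i\to o}=\alpha_i'(\bQ'\psi)_i+\tO(n^{-\beta}|\psi|_o).
\]
Summing over $\psi$, we obtain
\[
\Xi=\sum_{i\ne j\in I}\langle\bQ'\delta_i,F^{ij}(\bS)\bQ'\delta_j\rangle+\tO(n^{-\beta})\sum_{v\in I\cup\{o\}}\bQ_{vv}.
\]

\paragraph{Step 3: changing the operator.}
The matrix $\bS-\bS'$ has norm at most $2$ and is supported within distance $2$ of $o$. So $\|(\bS-\bS')\bQ'\|=\tO(n^{-\beta_0/2})$ by \eqref{eq_deloc}. As $\bQ'$ commutes with $\bS'$, Duhamel's formula gives
\[
\|(e^{\mathrm is\bS}-e^{\mathrm is\bS'})\bQ'\|\le|s|\,\|(\bS-\bS')\bQ'\| .
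\]
By Fourier inversion, $\|(F^{ij}(\bS)-F^{ij}(\bS'))\bQ'\|=\tO(n^{-\beta_0/2})$. Replacing $\bS$ by $\bS'$ in the $(i,j)$ term thus costs $\tO(n^{-\beta_0/2})(\bQ_{ii}'\bQ_{jj}')^{1/2}$, and turns the sum into $\Xi'$.

On the event that all degrees are at most $\log n$, exchangeability bounds the mean of $\sum_{v\in I\cup\{o\}}\bQ_{vv}$ by $(1+\log n)\E\mathsf N(x)/n$. Conditioning on $\gG'$ bounds the mean of $\sum_{i\in I}\bQ_{ii}'$ by $C\,\E\trace\bQ'/n$. After decreasing $\beta$, Steps 1--3 give
\begin{equation}
\E\trace\varphi(\bS)=n\,\E\,\Xi'+O(n^{-\beta})\big(1+\E\mathsf N(x)\big). \label{eq_cavity}
\end{equation}

\paragraph{Step 4: averaging over the neighbours.}
Condition on $\gG'$ and all types. Each $i\ne o$ belongs to $I$ independently with probability $\xi_i/n$, where $\xi_i=d\vartheta_o\vartheta_iK_{\sigma_o\sigma_i}$. Set $\xi_o=0$. The conditional mean of $n\Xi'$ is
\[
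\frac1n\sum_{\psi'}\varphi\sum_{i\ne j}\E_I[c_{ij}']\,\xi_i\alpha_i'\psi_i'\;\xi_j\alpha_j'\psi_j' .
\]
Summing over all of $I$ in \eqref{eq_Bn} changes $\E_I[c_{ij}']$ by $O(1/n)$. We make this change and add the terms $i=j$. By Cauchy--Schwarz, the total cost is $O(\trace\bQ'/n)$. By \eqref{eq_c}, the result is
\[
\gM_n=\frac1n\sum_{k,l}\sum_{\psi'}\varphi\,C^{(n)}_{kl}\,\langle\psi',u_k\rangle\langle\psi',u_l\rangle,
\]
where
\[
u_k(t)_i=\xi_i\alpha_i'(g_i')^k,\qquad C_{kl}^{(n)}(t)=(k+l+1)\binom{k+l}{k}\E_I\big[\dot BB^{-k-l-2}\big].
\]

For a self-adjoint operator $X$ and a vector-valued $C^1$ function $u$ on $J$, define
\[
u[X]=\mathbf 1_J(X)u(t_0)+\int_J\mathbf 1_{[s,2]}(X)\,\dot u(s)\,\mathrm ds .
\]
Then $\|u[X]\|\le C\|u\|_{C^1}$, and $\langle\psi,u[X]\rangle=\langle\psi,u(t)\rangle$ whenever $X\psi=t\psi$ with $t\in J$. Therefore
\[
\gM_n=\frac1n\sum_{k,l}\big\langle u_k[\bS'],(\varphi C_{kl}^{(n)})(\bS')\,u_l[\bS']\big\rangle .
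\]
We have $\|u_k\|_{C^1}\le C\sqrt n\,(k+1)r^{-k}$. So the $(k,l)$ term is $O\big((k+l+1)^3(2/(r^2+1))^{k+l}\big)$. Hence $\gM_n$ is bounded by a deterministic constant.

\paragraph{Step 5: the number of outliers is bounded.}
Let $t_0\le x<x'<1$, and take $\varphi=1$ on $[x',1]$. By \eqref{eq_cavity} and Step 4,
\[
\E\mathsf N(x')\le C+Cn^{-\beta}\,\E\mathsf N(x).
\]
The exponent $\beta$ does not depend on $x$ or $x'$. Starting from $\mathsf N(t_0)\le n$ and using $\lceil1/\beta\rceil$ intermediate points, we get $\E\mathsf N(x)=O(1)$ for every $x>t_0$. As $t_0$ was arbitrary, $\E\trace\varphi(\bS)=\E\gM_n+o(1)=O(1)$ for every $\varphi$ in the statement.

Let $e_1,e_2,\dots$ be an orthonormal basis of $\gH$ consisting of local functions. By \eqref{eq_lln} and Fatou's lemma, every partial sum of $\sum_j\langle e_j,\varphi(\gS)e_j\rangle$ is at most $\liminf\E\trace\varphi(\bS)$. So $\varphi(\gS)$ is trace class. In particular, the spectrum of $\gS$ in $(1/r,\infty)$ consists of isolated eigenvalues of finite multiplicity.

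\paragraph{Step 6: the limit.}
Fix the type of $o$. By local convergence, locality and Poisson approximation, $C_{kl}^{(n)}(t)$ converges in probability to $(k+l+1)\binom{k+l}k\E[\dot BB^{-k-l-2}\mid\vartheta=\vartheta_o]$. The convergence is uniform on $J$ by equicontinuity.

By locality and Bernstein approximation, $u_k(t)_i$ can be approximated in $C^1(J)$, uniformly over nodes and graphs, by a polynomial $\sum_jt^jb_j$ with local coefficients $b_j$. For such a polynomial, $u[X]=\mathbf 1_J(X)\sum_jX^jb_j$. The factor $\mathbf 1_J$ is absorbed by $\varphi$, so \eqref{eq_lln}, which also holds for $\gG'$, applies to each term of $\gM_n$. We use the bound of Step 4 for dominated convergence and average over the type of $o$. With $u_k^a(t)=\vartheta f_a(\sigma)\alpha g^k\in\gH$, this gives
\[
\E\gM_n\longrightarrow-d\sum_a\theta_a^2\sum_{k,l}\big\langle u_k^a[\gS],(\varphi\dot\bT_{kl})(\gS)\,u_l^a[\gS]\big\rangle .
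\]
Expand the right side in orthonormal eigenfunctions of $\gS$. By \eqref{eq_norm}, an eigenfunction with eigenvalue $t$ contributes exactly $\varphi(t)$. The limit is therefore $\trace\varphi(\gS)$.
\end{proof}

\subsection{Locations and overlaps}

Let $q_0$ be the number of indices $a$ with $\eta_a\min\{r,\bar d/r\}>1$. By Proposition \ref{prop_transfer}, for each $a\le q_0$ there is a unique $t_a>1/r$ with
\[
\eta_a\,\mu(t_a)=1,
\]
and $t_a\le\eta_a$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hL_\varsigma$. For $a\le q_0$, let $\gV_a$ be the span of the eigenvectors whose indices $j\le q_0$ satisfy $\eta_j=\eta_a$.

\begin{theorem}
\label{thm_spectrum}
For every $\kappa>0$ and $d>0$, the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item In probability, $\lambda_j\to1+t_j>\Lambda$ for $j\le q_0$, and $\lambda_j\to\Lambda$ for every fixed $j>q_0$.
\item Let $a\le q_0$. In probability, uniformly over unit vectors $\mathbf u\in\gV_a$,
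\[
\frac1n\sum_{b:\,\eta_b=\eta_a}\langle\mathbf u,f_b\rangle^2\to m(t_a),\qquad
\frac1n\sum_{b:\,\eta_b\ne\eta_a}\langle\mathbf u,f_b\rangle^2\to0 .
\]
\item Suppose $\eta_a\min\{r,\bar d/r\}\ne1$. For every $\epsilon>0$ there is $\delta>0$ such that whp
\[
\|\mathbf 1_{[\Lambda-\delta,\Lambda+\delta]}(\hL_\varsigma)f_a\|^2\le\epsilon n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first find the spectrum of $\gS$ above $1/r$, and then return to the graph.

\paragraph{The limit operator.}
Since $\bT$ is positive semidefinite, $|\eta_a|\le1$ and $\mu_2<1$, the operator $\bI-\eta_a\bT(t)$ is singular only if $\eta_a\mu(t)=1$. Its kernel is then one-dimensional. By \eqref{eq_norm}, the map $\psi\mapsto(Y^a)_a$ is injective on each eigenspace. So the multiplicity of $t>1/r$ is at most $\#\{a\le q_0:t_a=t\}$.

For $t>1/r$ different from all $t_b$, let $\psi=(t-\gS)^{-1}f_a$. By Lemma \ref{lemma_limit} and \eqref{eq_messages},
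\[
y=g\Big(\sqrt{w_o+1}\,f_a(\sigma)-\varsigma\sum_iy(\gT_i)\Big),\qquad
\psi=\sqrt{w_o}\,\gamma\Big(\sqrt{w_o}\,f_a(\sigma)-\varsigma\sum_iy(\gT_i)\Big).
\]
By \eqref{eq_transfer}, the vectors $Y_k^b=\hE[f_b(\sigma)g^ky]$ satisfy $Y^b=\delta_{ab}\,p+\eta_b\bT Y^b$. Attaching $\gT_*$ to the root turns $\gamma$ into $(1/g-g_*)^{-1}=\sum_kg^{k+1}g_*^k$. The Mecke formula then gives
\begin{equation}
\langle f_b,(t-\gS)^{-1}f_a\rangle=\delta_{ab}\Big(\E[w_o\gamma]+d\eta_a\big\langle p,(\bI-\eta_a\bT)^{-1}p\big\rangle\Big). \label{eq_resolvent}
\end{equation}
For $b=a\le q_0$, the right side has a single pole, at $t_a$, with residue $m(t_a)$. For $b=a>q_0$ it has none. So the projections onto $\ker(t_a-\gS)$ of the $f_b$ with $\eta_b=\eta_a$ are orthogonal with squared norm $m(t_a)$, and those of the other $f_b$ vanish. The bound on multiplicities is thus attained. The spectrum of $\gS$ above $1/r$ is exactly $t_1,\dots,t_{q_0}$.

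\paragraph{The finite graph.}
Apply \eqref{eq_lln} to a bump function at $t_a$. It shows that whp each fixed neighbourhood of $t_a$ contains at least $\#\{b:\eta_b=\eta_a\}$ eigenvalues of $\bS$. By Theorem \ref{thm_trace}, the expected number of eigenvalues above $1/r+\epsilon$ is at most $q_0+o(1)$. For small $\epsilon$, this number is therefore exactly $q_0$ whp.

For each $k$, whp linearly many components of $\gG$ are stars with $k$ leaves. Each has the frequency $k/(k+\kappa)+1/r$, which tends to $\Lambda$ as $k\to\infty$. This proves (i).

By (i) and \eqref{eq_lln}, the projections onto $\gV_a$ of the vectors $f_b/\sqrt{n\,m(t_a)}$ with $\eta_b=\eta_a$ form an asymptotically orthonormal basis of $\gV_a$. The projections of the other $f_b/\sqrt n$ tend to zero. This proves (ii).

Under the hypothesis of (iii), $\bI-\eta_a\bT(1/r)$ is invertible. So \eqref{eq_resolvent} stays bounded as $t\downarrow1/r$, and the spectral measure of $f_a$ for $\gS$ has no atom at $1/r$. Now (iii) follows from \eqref{eq_lln}.
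\end{proof}

\begin{remark}
For $\varsigma=1$ and $q=1$ we have $\eta_1=-1$, so $q_0=0$. Hence $\rho_L\to1+1/(1+\kappa)$ on $G(n,d/n)$ for every $d>0$, with or without degree correction. For $\kappa=1$ this is $3/2$, in agreement with the observation in \cite{wu}.
\end{remark}

The Bethe Hessian \cite{saade} is $\bDelta(\zeta)=(\zeta^2-1)\bI+\bD-\zeta\bA$. Theorem \ref{thm_spectrum} counts its negative outliers for all $|\zeta|>1$.

\begin{corollary}
\label{cor_bethe}
Fix a real $\zeta$ with $|\zeta|>1$. For all sufficiently small $\epsilon>0$, whp the number of eigenvalues of $\bDelta(\zeta)$ below $-\epsilon$ is
\[
\#\big\{a:\ \zeta\theta_a>0,\ \ 1/|\theta_a|<|\zeta|<\bar d\,|\theta_a|\big\}.
\]
\end{corollary}
\begin{proof}
Take $r=|\zeta|$ and $\varsigma=-\operatorname{sign}\zeta$. The displayed number is then $q_0$, and $\bDelta(\zeta)+\delta\tD=r\bM((1+\delta)/r)$. For each small $\delta>0$, this matrix whp has exactly $q_0$ negative eigenvalues, by Theorem \ref{thm_spectrum}(i). Since $\tD\succeq\kappa\bI$, this gives the lower bound.

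For the upper bound, a union bound shows that for a large constant $k$, whp every node set $U$ spans at most $k|U|$ edges. The edges can then be oriented with in-degrees at most $2k$. Using $2|\phi_u\phi_v|\le\phi_u^2/(2r)+2r\phi_v^2$ on an edge from $u$ to $v$, we get $\tD\preceq2\bDelta(\zeta)+C\bI$. Hence $(1+2\delta)\bDelta(\zeta)\succeq-C\delta\bI$ on a subspace of codimension $q_0$. Take $\delta<\epsilon/C$.
\end{proof}

\section{High-frequency dominance and framelet gradient flows}
\label{sect_hfd}

From now on $\varsigma=1$. Let $\theta_{\min}=-\eta_1$ be the smallest eigenvalue of the compatibility matrix, and put
\[
\chi=-\theta_{\min}\cdot\min\Big\{1+\kappa,\ \frac{\bar d}{1+\kappa}\Big\}.
\]

\begin{theorem}
\label{thm_hfd}
The following limits hold in probability, uniformly over all HFD feature sequences on $\gG$ and all limit points $\bH_\infty$ of their normalized features.
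\begin{enumerate}[(i)]
\item If $\chi>1$, then $\rho_L\to1+t_1>\Lambda$ and $\Al(\bH_\infty)\to m(t_1)>0$.
\item If $\chi<1$, then $\rho_L\to\Lambda$ and $\Al(\bH_\infty)\to0$.
\end{enumerate}
If $\bar d\ne(1+\kappa)^2$, the alignment in (i) is at least a positive constant that depends only on $d$, $\kappa$ and the law of $\vartheta$. In particular, it does not vanish as $\theta_{\min}$ approaches the threshold.
\end{theorem}
\begin{proof}
All columns of $\bH_\infty$ lie in the top eigenspace of $\hL$, and $\Al(\bH_\infty)$ is a weighted average of their alignments. The vectors $f_a/\sqrt n$ form an asymptotically orthonormal basis of the range of $\mathbf\Pi$.

If $\chi>1$, the top eigenspace lies in $\gV_1$ whp, and Theorem \ref{thm_spectrum}(ii) applies. If $\chi<1$, then $\rho_L\to\Lambda$ by Theorem \ref{thm_spectrum}(i), and Theorem \ref{thm_spectrum}(iii) applies to every $a$. The last claim is Proposition \ref{prop_jump}.
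\end{proof}

The theorem covers the HFD regimes of the spatial and spectral framelet convolutions in \cite{han}, and any nonlinear model that is HFD. Part (i) holds even if the input is pure noise. Part (ii) holds even if the input is the true labels.

\begin{remark}[Standard self-loops]
Consider $q$ symmetric classes with edge homophily $\mathsf h$, the limiting fraction of edges inside classes. The nontrivial compatibility eigenvalue is $(q\mathsf h-1)/(q-1)$. For $\kappa=1$ and $q=2$, the condition $\chi>1$ reads
\[
\mathsf h<\min\Big\{\frac14,\ \frac12-\frac1{\bar d}\Big\}.
\]
So heterophily ($\mathsf h<1/2$) is not sufficient, however large the constant degree is. For $\kappa=1$ and either $q\ge4$, or $q=3$ with $\mathsf h>0$, we always have $\chi<1$.
\end{remark}

\begin{remark}[Tuning the self-loops]
For $\theta_{\min}<0$, the condition $\chi>1$ is the window $1/|\theta_{\min}|<1+\kappa<\bar d\,|\theta_{\min}|$. It is nonempty exactly when $\bar d\,\theta_{\min}^2>1$, and then it contains $\kappa=\sqrt{\bar d}-1$. This is the Kesten--Stigum condition, also reached by the Bethe Hessian \cite{dong}. For two symmetric classes without degree correction, no method can recover the labels below it \cite{mns}.
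\end{remark}

When the outliers are distinct, an HFD model retains only the class contrasts carried by the highest one. Separate weights on the framelet bands give access to the others.

\begin{proposition}[Selecting an outlier]
\label{prop_band}
Let $a\le q_0$. There is a one-channel energy \eqref{eq_energy}, with weights independent of $n$, with the following property. Whp, for almost every input, the normalized features of its gradient flow converge to a vector in $\gV_a$. Their alignment is thus $m(t_a)+o(1)$.
\end{proposition}
\begin{proof}
Let $\lambda_*=1+t_a$ and $s_*=\sin^2(\lambda_*/8)$. Take $\bW_0=-s_*$, $\bW_1=1-s_*$ and $\bOmega_j=(1-\lambda_*)\bW_j$. One step multiplies the frequency $\lambda$ by
\[
1-(\lambda-\lambda_*)\big(\sin^2(\lambda/8)-s_*\big).
\]
On $[0,2]$ this function is continuous and positive, with a unique maximum at $\lambda_*$. By Theorem \ref{thm_spectrum}(i), whp its maximum over the spectrum is attained only at eigenvalues belonging to $\gV_a$.
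\end{proof}

Without framelets, one step acts on the frequency $\lambda$ by $\bI-\bOmega+(1-\lambda)\bW$. The norm of this matrix is convex in $\lambda$, so no interior frequency can grow faster than both $0$ and $\rho_L$. Proposition \ref{prop_band} therefore gives a concrete statistical use for the band-pass dynamics suggested in \cite{han}.

\section{Concluding remarks}

We have determined the highest frequencies of sparse block models with self-loops, and with them the limit of every HFD model. Trees support frequencies up to $1+1/(1+\kappa)$. Asymptotically, the only frequencies beyond this value come from sufficiently negative eigenvalues of the compatibility matrix. High-frequency dominance thus finds the labels in an explicit window, and the weight of the self-loops decides where that window lies.

The results have some limitations. They are asymptotic in $n$ at fixed degree. The edge of the spectrum is attained on rare subgraphs, so for large degree the failure in Theorem \ref{thm_hfd}(ii) may only be visible on very large graphs. That statement concerns the share of feature energy explained by the classes at infinite depth. It does not cover shallow networks, or decoders that magnify vanishing entries. Finally, we have not treated the alignment at $\chi=1$, and we have not counted eigenvalues within $o(1)$ of the edge. It would be interesting to know whether $\rho_L<3/2$ holds exactly, whp, on $G(n,d/n)$ for all $d>4$.

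\begin{thebibliography}{99}
\small
\bibitem{aat} R. Abou-Chacra, P. W. Anderson, and D. J. Thouless. A selfconsistent theory of localization. \emph{J. Phys. C}, 6, 1973.
\bibitem{aldous} D. Aldous and R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 12, 2007.
\bibitem{anantharaman} N. Anantharaman. Some relations between the spectra of simple and non-backtracking random walks. arXiv:1703.03852, 2017.
\bibitem{bc} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.}, 190, 2019.
\bibitem{blm} C. Bordenave, M. Lelarge, and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.}, 46, 2018.
\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.
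\bibitem{chen} M.-F. Chen. \emph{Eigenvalues, Inequalities, and Ergodic Theory}. Springer, 2005.
\bibitem{coste} S. Coste and Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. \emph{Random Matrices Theory Appl.}, 10, 2021.
\bibitem{dct19} L. Dall'Amico, R. Couillet, and N. Tremblay. Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs. In \emph{NeurIPS}, 2019.
\bibitem{dct21} L. Dall'Amico, R. Couillet, and N. Tremblay. A unified framework for spectral clustering in sparse graphs. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{digiovanni} F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, and M. M. Bronstein. Understanding convolution on graphs via energies. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{dong} D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802, 2026.
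\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{glm} L. Gulikers, M. Lelarge, and L. Massouli\'e. Non-backtracking spectrum of degree-corrected stochastic block models. In \emph{ITCS}, 2017.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.}, 162, 2005.
\bibitem{han} A. Han, D. Shi, Z. Shao, and J. Gao. Generalized energy and gradient flow via graph framelets. arXiv:2210.04124, 2022.
\bibitem{hofstad} R. van der Hofstad. \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press, 2024.
\bibitem{huang} J. Huang and H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. \emph{Comm. Pure Appl. Math.}, 77, 2024.
\bibitem{kipf} T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.
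\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{llv} C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51, 2017.
\bibitem{mrw} S. Mohanty, P. Raghavendra, and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. In \emph{STOC}, 2024.
\bibitem{mns} E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{saade} A. Saade, F. Krzakala, and L. Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. In \emph{NeurIPS}, 2014.
\bibitem{stephan} L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. In \emph{COLT}, 2025.
\bibitem{drbm} Strong convergence of the degree regular block model by the polynomial method. arXiv:2612.17118, 2026.
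\bibitem{wu} F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, and K. Weinberger. Simplifying graph convolutional networks. In \emph{ICML}, 2019.
\bibitem{zheng} X. Zheng, B. Zhou, J. Gao, Y. G. Wang, P. Li\`o, M. Li, and G. Mont\'ufar. How framelets enhance graph neural networks. In \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
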